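# A Short Proof of the Welfare Theorems for Fair Personalized Pricing

Claude

*Autonomous unpublished manuscript*

## Abstract

A monopoly that knows each consumer's willingness to pay can be regulated by capping the difference between its highest and lowest prices, or the ratio of the corresponding margins. Xu et al. [2022] determined the welfare effects of such caps for strongly regular demand. Tightening either cap, when it binds, lowers total surplus. Tightening the ratio cap raises consumer surplus, and so does tightening the difference cap if the hazard rate is monotone or the cap stays above an explicit threshold. At equal consumer surplus, the difference cap yields at least as much profit and total surplus. We give a short, self-contained proof of all these theorems under the original assumptions. One identity for the reciprocal of the survival function identifies the optimal prices under both caps, and each theorem then follows from the first-order conditions in a few lines.

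## 1 Introduction

Personalized pricing lets a seller serve more consumers while leaving them less surplus. A regulator who wants to keep some of the first effect and limit the second can restrict how far apart the prices may be. Xu et al. [2022] studied two such restrictions, the $\epsilon$-difference and $\gamma$-ratio constraints, for a monopoly with constant marginal cost and perfect information.

Their main results assume strongly regular demand (Definition 3.1) and a cap that binds. There are three of them. (1) A tighter ratio cap raises consumer surplus. A tighter difference cap does the same under a monotone hazard rate (MHR), and otherwise as long as $\epsilon$ is at least twice the lowest margin. (2) A tighter cap of either kind lowers total surplus. (3) At equal consumer surplus, the difference cap gives at least as much producer surplus and total surplus as the ratio cap.

The original proof, the only one we know of, develops the two instruments separately. Each needs its own lemma estimating integrals of the hazard rate, followed by implicit differentiation of the optimal prices. Monotonicity under the ratio cap is obtained in three stages, two of them by contradiction. The comparison of the instruments uses a further contradiction and an auxiliary ratio cap.

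In this paper, we give a shorter proof. Let $S$ be the survival function, $f$ the density and $h=f/S$ the hazard rate, and take the cost to be zero. Regularity says that $g=1/S$ is convex. The proof has three steps.

1. Both instruments are cases of an affine cap $u\le\gamma\ell+\epsilon$ on the highest price $u$ in terms of the lowest price $\ell$. The derivative of the suitably normalized marginal profit is minus a sum of three nonnegative terms, by identity (5). This settles existence and uniqueness for both instruments together.
2. The first-order conditions separate the two prices. They read $S(u)=\ell f(\ell)$ for the difference cap and $uS(u)=\ell^2f(\ell)$ for the ratio cap. The monotonicity of their right sides is read off from
$$vf=(vS)\,h=(vS^2)\,g',\qquad v^2f=(vS)^2g'.$$
The optimal prices never have to be differentiated.
3. Comparing the two first-order conditions takes one line. It shows that, at equal consumer surplus, the price range under the difference cap contains the price range under the ratio cap.

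Theorems 4.4–4.9 below contain the theorems with the same numbers in [Xu et al., 2022]. We state one auxiliary claim more narrowly than they do, namely differentiability of the optimal prices at the endpoints $\epsilon=0$ and $\gamma=1$. We prove it under a condition that covers all MHR distributions, and show that it is false in general. No welfare theorem depends on it.

## 2 Related works

**Fair regulation of personalized pricing.** The model and the welfare theorems are due to Xu et al. [2022]. We also take from them the first-order conditions, the threshold $\epsilon_0$ with the bound $\ell h(\ell)<1/2$ behind it, and the reduction to zero cost. The signs of $(vf)'$ and $(v^2f)'$ occur inside their implicit derivatives. The square in (5) plays the role that the inequality $x+1/x\ge2$ plays in their two lemmas. Our contribution is the common identity and the direct arguments that replace the rest of their proof. Kallus and Zhou [2021] and Cohen et al. [2022] consider fairness between groups of consumers. Munagala et al. [2024] restrict prices to a given interval when an intermediary segments the market.

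**Welfare under constraints on relative prices.** Tracing welfare while a bound on a price difference is relaxed is a classical method for third-degree price discrimination [Schmalensee, 1981; Aguirre et al., 2010]. Vickers [2020] treats such bounds directly by convexity arguments. Those works concern separate markets, each with its own demand curve.

**Regular distributions.** It is well known that regularity in the sense of Myerson [1981] is equivalent to convexity of $1/S$ [McAfee and McMillan, 1987; Ewerhart, 2013; Schweizer and Szech, 2016]. Monotonicity of $v^2f(v)$ is equivalent to concavity of revenue in the price. Ziya et al. [2004] compare that property with regularity on restricted price ranges. Thus Lemma 3.2 consists of standard facts, which we reprove for completeness.

## 3 Preliminaries

### 3.1 Notations

Willingness to pay $V$ has a continuous distribution function $F$ with support $[0,U]$, or $[0,\infty)$ if $U=\infty$. On $(0,U)$, $F$ is twice differentiable and $f=F'>0$. The marginal cost is $c\in[0,U)$. We write
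$$S=1-F,\qquad h=\frac fS,\qquad w(v)=v-\frac{S(v)}{f(v)},\qquad R(v)=vS(v),\qquad g=\frac1S.$$
Both $S$ and $R$ vanish on $[U,\infty)$, and $g$ is defined on $[0,U)$. Note that $g'=f/S^2$ and $h=g'/g$.

A consumer with value $v$ is offered a price $p(v)$ and buys if $p(v)\le v$. Producer surplus $\mathrm{PS}$, consumer surplus $\mathrm{CS}$ and total surplus $\mathrm{TS}$ are the expectations of $p(V)-c$, $V-p(V)$ and $V-c$, each counted only when a sale occurs. If $\mathbb E[V]=\infty$, then $\mathrm{CS}$ and $\mathrm{TS}$ are infinite. In that case, comparisons between two strategies refer to the differences of these quantities, which are finite by (1) below.

### 3.2 Assumptions on willingness to pay

**Definition 3.1** [Xu et al., 2022]. $F$ is *$k$-strongly regular* if $w$ is strictly increasing and $\lim_{v\to U}w(v)>k$. It is *MHR* if $h$ is non-decreasing.

**Proposition 3.1.** *An MHR distribution is $k$-strongly regular for every $k<U$.*

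We use the following consequences of strong regularity.

**Lemma 3.2.** *Let $F$ be $0$-strongly regular.*

1. *On $(0,U)$, $g''\ge0$, and $g'$ is positive and strictly increasing.*
2. *$w$ has a unique zero $m\in(0,U)$. The revenue $R$ is strictly increasing on $[0,m]$ and strictly decreasing on $[m,U)$.*
3. *$v^2f(v)$ is strictly increasing on $(0,m]$. If $F$ is MHR, so is $vf(v)$.*

The point $m$ is the optimal uniform price at zero cost.

## 4 The two instruments and their impacts on social welfare

We introduce the instruments in Section 4.1 and find the optimal prices in Section 4.2. Sections 4.3 and 4.4 treat consumer surplus and total surplus, and Section 4.5 compares the instruments. These results are stated for $c=0$ and extended to $c>0$ in Section 4.6. The proofs are in Appendix A.

### 4.1 Policy instruments

**Definition 4.1** [Xu et al., 2022]. Consider a strategy with lowest price $\ell$ and highest price $u$. For $0\le\epsilon<U-c$, it is *$\epsilon$-difference fair* if $u-\ell\le\epsilon$. For $\gamma\ge1$, it is *$\gamma$-ratio fair* if $u-c\le\gamma(\ell-c)$.

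A difference cap $\epsilon\ge U-c$ would not bind. A strategy with extreme prices $\ell$ and $u$ earns nothing from a consumer with $v<\ell$, and at most $(\min\{v,u\}-c)^+$ from any other. So it suffices to consider $c\le\ell\le u\le U$ and the strategy $p(v)=\min\{\max\{v,\ell\},u\}$, which attains this bound. For $c=0$, integration by parts gives
$$\mathrm{PS}(\ell,u)=\ell S(\ell)+\int_\ell^uS(v)\,dv,\qquad \mathrm{CS}=\int_u^US(v)\,dv,\qquad \mathrm{TS}=\int_\ell^Uvf(v)\,dv.\tag{1}$$

Let $(p_l(\epsilon),p_u(\epsilon))$ maximize $\mathrm{PS}$ under the difference cap, and let $(q_l(\gamma),q_u(\gamma))$ maximize it under the ratio cap. The subscripts $\mathrm{diff}$ and $\mathrm{ratio}$ denote the surpluses at these optima.

### 4.2 Existence and uniqueness of the optimal prices

At $c=0$, both instruments have the form $u\le\gamma\ell+\epsilon$. The marginal profit along the line $u=\gamma\ell+\epsilon$ is
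$$M(\ell)=\frac{d}{d\ell}\,\mathrm{PS}(\ell,\gamma\ell+\epsilon)=\gamma S(\gamma\ell+\epsilon)-\ell f(\ell),\qquad 0<\ell<U.\tag{2}$$

**Lemma 4.1.** *Let $c=0$, let $F$ be $0$-strongly regular, and let $\gamma\ge1$ and $0\le\epsilon<U$.*

1. *$M$ has a unique zero $\ell^*$. It is positive to the left of $\ell^*$ and negative to the right. Moreover, $\ell^*\le m$ and $u^*:=\gamma\ell^*+\epsilon<U$.*
2. *$(\ell^*,u^*)$ is the unique maximizer of $\mathrm{PS}$ subject to $u\le\gamma\ell+\epsilon$.*
3. *$\ell^*$ is continuous in $(\gamma,\epsilon)$. It is differentiable at every $(\gamma,\epsilon)\ne(1,0)$, and also at $(1,0)$ if $w'(m)>0$.*

Derivatives at boundary values of the parameters are one-sided.

**Proposition 4.2.** *Let $c=0$ and let $F$ be $0$-strongly regular. Under either instrument the optimal prices exist and are unique, and the cap binds. They satisfy*
$$S(p_u)=p_lf(p_l),\qquad 0<p_l\le m,\quad p_u<U,\tag{3}$$
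$$R(q_u)=q_l^2f(q_l),\qquad 0<q_l\le m\le q_u<U.\tag{4}$$
*The prices are continuous in the parameter, and differentiable for $\epsilon>0$ and $\gamma>1$. They are also differentiable at $\epsilon=0$ and $\gamma=1$ if $w'(m)>0$, in particular if $F$ is MHR. Both $\mathrm{PS}_{\mathrm{diff}}(\epsilon)$ and $\mathrm{PS}_{\mathrm{ratio}}(\gamma)$ are strictly increasing.*

### 4.3 Balancing consumer surplus and producer surplus

By Proposition 4.2, a tighter cap lowers profit. Its other effects are determined by the two prices. The next statement is immediate from (1), since $\partial_\ell\mathrm{PS}=-\ell f(\ell)$ and $\partial_u\mathrm{PS}=S(u)$.

**Proposition 4.3.** *Let $c=0$ and $0<\ell\le u<U$. Then $\mathrm{CS}$ depends only on $u$ and $\mathrm{TS}$ only on $\ell$, and both are strictly decreasing. $\mathrm{PS}$ is strictly decreasing in $\ell$ and strictly increasing in $u$.*

#### 4.3.1 $\epsilon$-difference fair

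**Theorem 4.4.** *Let $c=0$ and let $F$ be MHR. On $[0,U)$, $p_u(\epsilon)$ is strictly increasing and $\mathrm{CS}_{\mathrm{diff}}(\epsilon)$ is strictly decreasing.*

Without MHR, the conclusion holds above a threshold.

**Theorem 4.5.** *Let $c=0$ and let $F$ be $0$-strongly regular. The equation $\epsilon=2p_l(\epsilon)$ has a unique solution $\epsilon_0$, and $\epsilon_0\le 2m$. On $[\epsilon_0,U)$, $p_u(\epsilon)$ is strictly increasing and $\mathrm{CS}_{\mathrm{diff}}(\epsilon)$ is strictly decreasing.*

#### 4.3.2 $\gamma$-ratio fair

**Theorem 4.6.** *Let $c=0$ and let $F$ be $0$-strongly regular. On $[1,\infty)$, $q_u(\gamma)$ is strictly increasing and $\mathrm{CS}_{\mathrm{ratio}}(\gamma)$ is strictly decreasing.*

*Remark.* Equations (3) and (4) explain why the two instruments need different assumptions. The ratio cap needs $v^2f(v)$ to increase below $m$, which regularity guarantees. The difference cap needs $vf(v)$ to increase, which is a stronger requirement.

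### 4.4 Loss of total surplus

**Theorem 4.7.** *Let $c=0$ and let $F$ be $0$-strongly regular. On $[0,U)$, $p_l(\epsilon)$ is strictly decreasing and $\mathrm{TS}_{\mathrm{diff}}(\epsilon)$ is strictly increasing.*

**Theorem 4.8.** *Let $c=0$ and let $F$ be $0$-strongly regular. On $[1,\infty)$, $q_l(\gamma)$ is strictly decreasing and $\mathrm{TS}_{\mathrm{ratio}}(\gamma)$ is strictly increasing.*

### 4.5 Difference cap vs ratio cap

**Theorem 4.9.** *Let $c=0$ and let $F$ be $0$-strongly regular. Suppose $0\le\epsilon<U$, $\gamma\ge1$ and $\mathrm{CS}_{\mathrm{diff}}(\epsilon)\le\mathrm{CS}_{\mathrm{ratio}}(\gamma)$. Then $[q_l,q_u]\subseteq[p_l,p_u]$, and*
$$\mathrm{TS}_{\mathrm{diff}}(\epsilon)\ge\mathrm{TS}_{\mathrm{ratio}}(\gamma),\qquad \mathrm{PS}_{\mathrm{diff}}(\epsilon)\ge\mathrm{PS}_{\mathrm{ratio}}(\gamma).$$
*Both inequalities are strict if $\epsilon>0$.*

*Remark.* The original theorem is the case of equal consumer surplus. The version above also shows that, at equal profit, consumers do at least as well under the difference cap. Otherwise we would have $p_u>q_u$ and $p_l\le q_l$, and the profits would differ.

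### 4.6 Positive marginal cost

**Proposition 4.10.** *Let $c>0$ and let $F$ be $c$-strongly regular. Let $\tilde F$ be the distribution of $V-c$ conditional on $V>c$. Then $\tilde F$ is $0$-strongly regular, and it is MHR if $F$ is. Under either instrument, the optimal prices for $(F,c)$ are those for $(\tilde F,0)$ increased by $c$, and the surpluses are those for $(\tilde F,0)$ multiplied by $S(c)$.*

Hence Theorems 4.4–4.9 hold at every cost $c$ for $c$-strongly regular $F$, with MHR still required in Theorem 4.4. The range of $\epsilon$ becomes $[0,U-c)$, and the threshold solves $\epsilon_0=2(p_l(\epsilon_0)-c)$.

## 5 Examples

Two examples, both with $c=0$, show that restrictions made above cannot be dropped. Neither is used in the proofs of the theorems.

### 5.1 Power law demand

Let $S(v)=(1+v)^{-2}$. Then $w(v)=(v-1)/2$, so $F$ is $0$-strongly regular with $m=1$. The function $vf(v)=2v/(1+v)^3$ is strictly decreasing on $[1/2,1]$. For small $\epsilon$ the price $p_l(\epsilon)$ lies in this interval. By (3) and Theorem 4.7, $p_u(\epsilon)$ is then decreasing, so consumers gain from a looser cap. Thus MHR cannot be weakened to strong regularity in Theorem 4.4, as Xu et al. [2022] observed numerically.

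### 5.2 Differentiability at uniform pricing

Propositions 4.1 and 4.2 of Xu et al. [2022] assert differentiability without excluding the endpoints. Some condition is needed there.

**Proposition 5.1.** *There is a $0$-strongly regular distribution for which the optimal prices have no finite right derivative at $\epsilon=0$ or at $\gamma=1$.*

## 6 Conclusions

For strongly regular demand, convexity of $1/S$ gives a unique optimum under every affine cap with $\gamma\ge1$ and $0\le\epsilon<U-c$. The welfare theorems for the difference and ratio caps then reduce to the monotonicity of $vf(v)$ and $v^2f(v)$ below the monopoly price. The second function is always increasing there, while the first need not be. This is why the consumer surplus theorem for the difference cap needs MHR or a threshold, and the one for the ratio cap does not.

## A Omitted proofs

The proofs appear in logical order. In A.5–A.8, the claims about surpluses follow from the claims about prices by Proposition 4.3.

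### A.1 Proof of Proposition 3.1

If $h$ is non-decreasing, then $w=v-1/h$ is strictly increasing. If $U=\infty$, then $1/h$ is bounded for large $v$. If $U<\infty$, then $\int_0^Uh=\infty$ because $S(U)=0$, so $h(v)\to\infty$ as $v\to U$. In both cases $w(v)\to U$. ∎

### A.2 Proof of Lemma 3.2

(1) We have $g'=f/S^2>0$ and $w=v-g/g'$, so $w'=gg''/(g')^2$. Since $w$ is strictly increasing, $g''$ is nonnegative and does not vanish identically on any interval.

(2) Since $g\ge1$ and $g'$ is bounded near $0$, $w$ is negative near $0$. It is positive near $U$ by assumption, so it has a unique zero $m$. The claims about $R$ follow from $R'=-fw$.

(3) Write $v^2f=R^2g'$ and $vf=Rh$. On $(0,m]$, both $R$ and $g'$ are positive and strictly increasing. Under MHR, $h$ is positive and non-decreasing. ∎

### A.3 Proof of Lemma 4.1

(1) If $(\gamma,\epsilon)=(1,0)$, then $M=-fw$, and the claim holds with $\ell^*=m$. Otherwise put $u=\gamma\ell+\epsilon$, so that $u>\ell$.

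The function $M$ is continuous. As $\ell\to0$, it tends to $\gamma S(\epsilon)>0$, because $f\le g'$ is bounded near $0$. Since $mf(m)=S(m)$,
$$mM(m)=\gamma m\,S(\gamma m+\epsilon)-R(m)\le R(\gamma m)-R(m)\le0.$$
The first inequality is strict if $\gamma=1$, and the second is strict if $\gamma>1$. So $M(m)<0$, and $M$ has a zero in $(0,m)$.

Where $u\ge U$, we have $M<0$. On the interval where $u<U$, put
$$D(\ell)=g(\ell)^2M(\ell)=\frac{\gamma\,g(\ell)^2}{g(u)}-\ell g'(\ell),\qquad \tau=\frac{\gamma\,g(\ell)}{g(u)}>0.$$
Differentiating gives $D'=2\tau g'(\ell)-\tau^2g'(u)-g'(\ell)-\ell g''(\ell)$, that is,
$$\boxed{\;-D'(\ell)=(1-\tau)^2g'(\ell)+\tau^2\bigl(g'(u)-g'(\ell)\bigr)+\ell g''(\ell).\;}\tag{5}$$
By Lemma 3.2(1), all three terms are nonnegative and the second is positive. So $D$ is strictly decreasing. Hence the zero of $M$ is unique, and $M$ has the stated signs.

(2) By (1) and (2) of Section 4, every feasible pair satisfies
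$$\mathrm{PS}(\ell,u)\le\mathrm{PS}(\ell,\gamma\ell+\epsilon)\le\mathrm{PS}(\ell^*,u^*).$$
Equality in the second step forces $\ell=\ell^*$. Since $u^*<U$, equality in the first step then forces $u=u^*$.

(3) For small $\delta>0$, the strict inequalities $M(\ell^*-\delta)>0>M(\ell^*+\delta)$ persist under small changes of $\theta=(\gamma,\epsilon)$. So $\ell^*$ is continuous.

The function $D$ is differentiable in $(\ell,\theta)$. By (5), $\partial_\ell D\ne0$ at $\ell^*$ if $\theta\ne(1,0)$. At $\theta=(1,0)$ this derivative equals $-mg''(m)$, which is nonzero if $w'(m)>0$. Along the solution,
$$0=\partial_\ell D\,\Delta\ell^*+\partial_\theta D\cdot\Delta\theta+o(|\Delta\ell^*|+|\Delta\theta|).$$
This gives first $\Delta\ell^*=O(|\Delta\theta|)$, and then differentiability. ∎

### A.4 Proof of Proposition 4.2

Apply Lemma 4.1 with $\gamma=1$ and with $\epsilon=0$. The equations in (3) and (4) are $M(p_l)=0$ and $q_lM(q_l)=0$. Under MHR we have $w'\ge1$. Profit is strictly increasing because the optimum under a tighter cap is feasible, but not optimal, under a looser one.

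It remains to show $q_u\ge m$. If $\gamma=1$, then $q_u=m$. If $\gamma>1$, then $q_u>q_l$, while $w(q_l)\le0$ gives
$$R(q_u)=q_l^2f(q_l)\le R(q_l).$$
Since $R$ is strictly increasing on $[0,m]$, this forces $q_u>m$. ∎

### A.5 Proof of Theorems 4.7 and 4.8

Let $\epsilon<\epsilon'<U$ and $\ell=p_l(\epsilon)$. Since $\ell+\epsilon<U$,
$$S(\ell+\epsilon')<S(\ell+\epsilon)=\ell f(\ell).$$
Similarly, let $\gamma<\gamma'$ and $\ell=q_l(\gamma)$. Since $m\le\gamma\ell<U$,
$$R(\gamma'\ell)<R(\gamma\ell)=\ell^2f(\ell).$$
In both cases the marginal profit (2) for the looser cap is negative at $\ell$. By Lemma 4.1(1), its zero lies to the left of $\ell$. ∎

### A.6 Proof of Theorems 4.4 and 4.6

As $\epsilon$ or $\gamma$ grows, the lower price strictly decreases within $(0,m]$ by A.5. By Lemma 3.2(3), the right side of (4) then strictly decreases, and under MHR so does the right side of (3). Since $S$ is decreasing, and $R$ is decreasing on $[m,U)$, the upper price strictly increases. ∎

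### A.7 Proof of Theorem 4.5

The function $\epsilon-2p_l(\epsilon)$ is continuous and strictly increasing, and it is negative at $0$. It is positive near $U$, because $p_l(\epsilon)\le\min\{m,U-\epsilon\}$. So it has a unique zero $\epsilon_0$, and $\epsilon_0\le2m$.

Let $\epsilon\ge\epsilon_0$, so that $\epsilon\ge2p_l$, and put $t=p_lh(p_l)$. By (3), $t=g(p_l)/g(p_u)$. Strict convexity of $g$ gives
$$\frac1t=\frac{g(p_l+\epsilon)}{g(p_l)}>1+\epsilon\,h(p_l)\ge1+2t,$$
so $t<1/2$. Therefore $(vS^2)'=S^2(1-2vh)$ is positive on the interval $p_l([\epsilon_0,U))$, and $vf=(vS^2)g'$ is strictly increasing there. As in A.6, equation (3) shows that $p_u$ is strictly increasing. ∎

### A.8 Proof of Theorem 4.9

The hypothesis means that $p_u\ge q_u$, and $q_u\ge m$ by (4). Hence (3) and (4) give
$$p_l^2f(p_l)=p_lS(p_u)\le R(p_u)\le R(q_u)=q_l^2f(q_l),$$
where the first inequality is strict if $\epsilon>0$. By Lemma 3.2(3), $p_l\le q_l$, with strict inequality if $\epsilon>0$. ∎

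### A.9 Proof of Proposition 4.10

We have $\tilde S(v)=S(v+c)/S(c)$. Therefore $\tilde h(v)=h(v+c)$ and $\tilde w(v)=w(v+c)-c$, which proves the claims about $\tilde F$. When $\ell\ge c$, only consumers with $V\ge c$ buy. So each surplus of $(\ell,u)$ under $(F,c)$ is $S(c)$ times the same surplus of $(\ell-c,u-c)$ under $(\tilde F,0)$. The shift also carries each cap to its zero-cost version. ∎

### A.10 Proof of Proposition 5.1

Define $\psi$ on $[0,\infty)$ by
$$\psi(1+b)=b^3\quad(b\ge0),\qquad \psi(1-a)=C\int_0^as^3(2+\sin\ln s)\,ds\quad(0<a\le1),$$
where $C>0$ is chosen so that $\psi(0)=1$. Then $\psi$ is twice continuously differentiable, $\psi(1)=\psi'(1)=\psi''(1)=0$, and $\psi''>0$ elsewhere.

Put $K=3C$ and $g(v)=Kv+\psi(v)$. Then $g(0)=1$ and $g'\ge C$, so $S=1/g$ is a survival function. Since $w'=gg''/(g')^2$ and $w(v)\to\infty$, the distribution is $0$-strongly regular. It has $m=1$ and $R''(1)=-f(1)w'(1)=0$.

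Equation (3) reads $R'(p_l)=S(p_l)-S(p_l+\epsilon)$. If $p_l$ had a finite right derivative at $0$, differentiating would give $0=f(1)$, which is false. The same conclusion follows for $p_u=p_l+\epsilon$.

For the ratio cap, write $q_l=1-a$ and $q_u=1+b$. Equation (4) reads
$$\bigl(K+\psi(q_l)/q_l\bigr)^2=\bigl(K+\psi'(q_l)\bigr)\bigl(K+\psi(q_u)/q_u\bigr).$$
As $\gamma\downarrow1$, the positive quantities $a$ and $b$ tend continuously to $0$, and $\psi(q_l)=O(a^4)$. Expanding gives
$$(b/a)^3=C(2+\sin\ln a)+o(1),$$
so $b/a$ has no limit. If either price had a finite right derivative at $\gamma=1$, then both would, since $q_u=\gamma q_l$. The relation $a+b=(\gamma-1)q_l$ would give $a'(1)+b'(1)=1$, and $b/a$ would converge in $[0,\infty]$. This is a contradiction. ∎
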